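\documentclass{article}
\usepackage[colorlinks=true]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\RR{\mathbb R}
\def\bE{\mathbf E}
\def\bx{\mathbf x}
\def\bw{\mathbf w}
\def\bu{\mathbf u}
\def\bv{\mathbf v}
\def\bz{\mathbf z}
\def\be{\mathbf e}
\def\bS{\mathbf S}
\def\calE{\mathcal E}
\def\calP{\mathcal P}
\def\Brel{B_{\rm rel}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Exact Limit of Bias Correction for Gaussian Regression
and its Consequence for Learning with Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the bias in linear regression can be corrected from $n$
observations of $p>n$ Gaussian predictors with unknown covariance.
When $p\ge 3n+1$, the minimax relative bias over all estimators, whatever their
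variance, is exactly the error of a best polynomial approximation of degree $n$.
It equals $1/(2n+1)$ in the prediction norm. In the Euclidean norm it equals the
error of $n$ steps of Chebyshev iteration.
The same exponential rate holds already for $p=n+1$, while for $p\le n$ the
minimax bias is zero. As a consequence, averaging over block wise streaming data
has an error floor that no base algorithm can remove.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When data arrive in blocks, a simple way to learn is to run a base algorithm on
each block and keep the running average of the outputs. Divide and conquer methods
do the same with blocks stored on different machines. If the base algorithm has
bias $b$ and variance $v$, the average over $t$ blocks has mean squared error
$b^2+v/t$. In a long stream only the bias matters.

For this reason Wu \cite{wu} proposed to correct the bias of ridge regression.
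Let $\hat\Sigma$ be the sample covariance matrix and $\hat\bw_\lambda$ the ridge
estimator of the coefficient vector $\bw$. The correction of order $k$ in \cite{wu} is
\begin{equation}\label{eq:wu}
\hat\bw^\sharp_k=\sum_{j=0}^k\lambda^j(\lambda I+\hat\Sigma)^{-j}\hat\bw_\lambda .
\end{equation}
As the block size $n$ tends to infinity, its bias tends to
$-\lambda^{k+1}(\lambda I+\Sigma)^{-k-1}\bw$, where $\Sigma$ is the covariance
matrix of the predictors. For nonsingular $\Sigma$ this is as small as we please
when $k$ is large. In a stream, however, $t$ grows and $n$ stays fixed.
How small can the bias be for a fixed block size, if any base algorithm is allowed?

We answer this question for Gaussian predictors, the design used in the
simulations of \cite{wu}. If the number $p$ of predictors is at most $n$, the bias
can be made arbitrarily small. If $p>n$, one can still estimate
$\Sigma\bw,\ldots,\Sigma^n\bw$ without bias, and so approximate $\bw$ by
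$Q(\Sigma)\bw$ with a polynomial $Q$ of degree $n$. This makes no use of normality,
and one might expect to do much better. The mean of a statistic of Gaussian data
need not be a polynomial in $\Sigma$, and even one observation gives unbiased
estimators of polynomials of arbitrarily high degree. We prove that, for the worst
case relative bias, nothing at all is gained once $p\ge 3n+1$.

The reason is an identity between Gaussian models. We construct $n+1$ covariance
spectra that share their eigenvalues and differ only in the multiplicities. After
averaging over rotations, the mean response of \emph{every} estimator along the
$j$th eigenvalue in the $j$th model is given by one polynomial of degree $n$.

Section \ref{sec:exact} states the exact result and Section \ref{sec:pf1} proves
it. Section \ref{sec:more} treats the remaining dimensions and the estimation of
functions of $\Sigma$, with proofs in Section \ref{sec:pf2}. Section
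\ref{sec:block} returns to block wise data, and Section \ref{sec:conclusion} lists
what is left open.

\subsection{Related Work}

Learning rates for averaged kernel estimators, with and without the correction
\eqref{eq:wu}, were proved in \cite{zdw,gsw,lc,sw}. They are upper bounds for
particular algorithms. For $p>n$, Gao and Tsay \cite{gt} showed that as
$k\to\infty$ the estimator \eqref{eq:wu} retains the projection bias \cite{buhl},
and that for a fixed design no linear function of the responses removes it.
In a stream the design is drawn afresh in each block, so the relevant bias is the
unconditional one studied here. Dobriban and Sheng \cite{ds} found the limiting
risk of optimally weighted ridge estimators as the number of blocks grows.

Lower bounds on the unconditional bias are known for regularized empirical risk
minimization \cite{ssz}, least squares \cite{dwh}, and rescaled subsampled least
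squares \cite{ngdl}. The unbiased estimators in \cite{dwh} change the way the design
is sampled. The bounds of Derumigny and Schmidt-Hieber \cite{dsh} cover arbitrary
estimators in other models, and they trade bias against variance. We know of no
earlier determination of the smallest bias over all estimators in Gaussian
regression with $p>n$.

The link between bias and polynomial approximation is classical when the law of an
observation is affine in the parameter, as in the binomial model, because the mean
of any statistic is then a polynomial of degree $n$ \cite{halmos,jh}. That argument
does not apply to the Gaussian family. Our upper bound is not new in substance.
Kong and Valiant \cite{kv} combined the same kind of U-statistics with polynomial
approximation to estimate the noise variance, and proved sample complexity lower
bounds for that problem. Koltchinskii \cite{kol} reduced the bias for smooth
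functionals of a Gaussian covariance when $p$ is much smaller than $n$. The
optimality of Chebyshev polynomials for solving linear equations by matrix--vector
products is due to Nemirovsky \cite{nem}, and Theorem \ref{thm:exact} can be read
as a statistical counterpart of it. Our main contribution is the lower bounds.

\section{The smallest bias in high dimension}
\label{sec:exact}

We observe $n\ge1$ independent pairs
$$\bx_i\sim N(0,\Sigma),\qquad y_i=\bw^\top\bx_i+\epsilon_i,\qquad
\epsilon_i\sim N(0,\nu),$$
with $\bx_i\in\RR^p$ and $\epsilon_i$ independent. Write
$X=[\bx_1,\ldots,\bx_n]\in\RR^{p\times n}$, $Y=(y_1,\ldots,y_n)^\top$ and
$\hat\Sigma=XX^\top/n$. An unknown intercept would only make the problem harder,
so we omit it. Let $J$ be $(0,1]$ or $[a,1]$ with $0<a<1$, and let $\Theta$ be the
set of $\theta=(\Sigma,\bw,\nu)$ such that the eigenvalues of $\Sigma$ lie in $J$,
$\|\bw\|\le1$ and $0<\nu\le1$.

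An \emph{estimator} is any measurable function $\hat\bw(X,Y)\in\RR^p$ that is
integrable under every $\theta\in\Theta$. It may be nonlinear and may have infinite
variance. Randomized estimators are covered by taking conditional expectations.

Let $g:J\to\RR$ and $\omega:J\to(0,\infty)$ be bounded and continuous. We take
$g(\Sigma)\bw$ as the target and measure the bias by
$$b(\hat\bw,\theta)=\left\|\omega(\Sigma)\big(\bE_\theta[\hat\bw]-g(\Sigma)\bw\big)\right\|.$$
The main case is $g=1$, while $g(\sigma)=\sigma/(\lambda+\sigma)$ gives the
population ridge solution. The weight $\omega=1$ gives the Euclidean norm and
$\omega(\sigma)=\sqrt\sigma$ the prediction norm. Define the minimax bias and the
minimax relative bias by
$$B(n,p)=\inf_{\hat\bw}\sup_{\theta\in\Theta}b(\hat\bw,\theta),\qquad
\Brel(n,p)=\inf_{\hat\bw}\sup_{\theta\in\Theta,\ \bw\ne0}\frac{b(\hat\bw,\theta)}{\|\bw\|}.$$
Clearly $B\le\Brel$. The two criteria agree for estimators that are linear in $Y$,
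such as \eqref{eq:wu}.

Let $\calP_n$ be the space of real polynomials of degree at most $n$ that vanish
at $0$, and put
$$\calE_n=\inf_{Q\in\calP_n}\ \sup_{\sigma\in J}\ \omega(\sigma)|g(\sigma)-Q(\sigma)|.$$
For $1\le k\le n$ let $\bS_k$ be the average of
$\bx_{i_1}\bx_{i_1}^\top\cdots\bx_{i_{k-1}}\bx_{i_{k-1}}^\top\bx_{i_k}y_{i_k}$
over all $k$-tuples of distinct indices. By independence $\bE[\bS_k]=\Sigma^k\bw$.
So for $Q(\sigma)=\sum_{k=1}^nq_k\sigma^k$,
\begin{equation}\label{eq:wq}
\hat\bw_Q=\sum_{k=1}^nq_k\bS_k\qquad\hbox{satisfies}\qquad\bE[\hat\bw_Q]=Q(\Sigma)\bw .
\end{equation}
Hence $\Brel(n,p)\le\calE_n$ for every $p$. Our first theorem says that this cannot
be improved.

\begin{theorem}\label{thm:exact}
If $p\ge3n+1$, then $\Brel(n,p)=\calE_n$, and the infimum is attained by an
estimator of the form \eqref{eq:wq}. In particular, for $g=1$:
\begin{enumerate}
\item[{\rm(i)}] If $J=[a,1]$ and $\omega=1$, then
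$$\Brel(n,p)=\frac{2\rho^n}{1+\rho^{2n}},\qquad\hbox{where }\ \rho=\frac{1-\sqrt a}{1+\sqrt a}.$$
\item[{\rm(ii)}] If $J=(0,1]$ and $\omega(\sigma)=\sqrt\sigma$, then
$$\Brel(n,p)=\frac1{2n+1}.$$
\end{enumerate}
\end{theorem}

The relative bias can be forced by weak signals. A nonlinear estimator might do
better on strong signals by adapting to them, as the conjugate gradient method
does. The next theorem bounds the possible gain.

\begin{theorem}\label{thm:ball}
Let $p\ge3n+1$ and $N=\lfloor(p-n+1)/(2n+2)\rfloor$.
\begin{enumerate}
\item[{\rm(i)}] We have $\big(1+2\sqrt{n+1}\big)^{-1/N}\calE_n\le B(n,p)\le\calE_n$.
\item[{\rm(ii)}] In the setting of Theorem \ref{thm:exact} {\rm(ii)},
$B(n,p)\ge\frac1{7(2n+1)}$.
\end{enumerate}
\end{theorem}

Thus $B(n,p)=(1-o(1))\calE_n$ whenever $p/(n\log(n+1))\to\infty$, and in particular
when $n$ is fixed and $p\to\infty$. The proofs use a single value of $\nu$, which
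can be as small as we like. So the obstruction comes from the unknown covariance
and not from the noise.

\section{Proofs of Theorem \ref{thm:exact} and Theorem \ref{thm:ball}}
\label{sec:pf1}

We need three lemmas. The first two are standard and the third is the main step.
Let $J^\circ$ and $\Theta^\circ$ denote the interiors of $J$ and $\Theta$.

\begin{lemma}\label{lem:smooth}
For every estimator, $\bE_\theta[\hat\bw]$ and $\bE_\theta[\|\hat\bw\|]$ are smooth
functions of $\theta\in\Theta^\circ$.
\end{lemma}

\begin{proof}
The laws of $(X,Y)$ form an exponential family whose natural parameter is the
inverse covariance matrix of $(\bx_1,y_1)$. The map from $\theta$ to this matrix is
a diffeomorphism of $\Theta^\circ$ onto an open set. The mean of a statistic that
is integrable on an open set of natural parameters is analytic there
\cite[Theorem 2.7.1]{lr}.
\end{proof}

In particular, Fubini's theorem applies to averages over compact subsets of
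$\Theta^\circ$.

Given distinct nodes $\sigma_0,\ldots,\sigma_n\in J$, write $g_j=g(\sigma_j)$,
$\omega_j=\omega(\sigma_j)$ and
$c_j=\prod_{l\ne j}\sigma_l/(\sigma_l-\sigma_j)$. By Lagrange interpolation,
\begin{equation}\label{eq:lagrange}
\sum_{j=0}^nc_jQ(\sigma_j)=Q(0)\qquad\hbox{whenever }\deg Q\le n.
\end{equation}
The $c_j$ are nonzero, and alternate in sign when the nodes are ordered. Put
$$C=\sum_{j=0}^n\frac{|c_j|}{\omega_j},\qquad
\pi_j=\frac{|c_j|}{C\omega_j},\qquad
\Lambda=\frac1C\Big|\sum_{j=0}^nc_jg_j\Big|.$$

\begin{lemma}\label{lem:helly}
We have $\Lambda\le\calE_n$ for all nodes in $J$, and the supremum of $\Lambda$
over nodes in $J^\circ$ is $\calE_n$. The infimum defining $\calE_n$ is attained.
\end{lemma}

\begin{proof}
For $Q\in\calP_n$ we have $\sum_jc_jg_j=\sum_jc_j(g_j-Q(\sigma_j))$, which gives
$\Lambda\le\calE_n$. Let $\Lambda^*$ be the supremum in question, and consider the
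closed convex sets
$$K_\sigma=\{Q\in\calP_n:\ \omega(\sigma)|g(\sigma)-Q(\sigma)|\le\Lambda^*\},
\qquad\sigma\in J^\circ.$$
For any $n+1$ nodes in $J^\circ$, the polynomial of degree at most $n$ with values
$$Q(\sigma_j)=g_j-\frac{\operatorname{sign}(c_j)}{C\omega_j}\sum_lc_lg_l$$
vanishes at $0$ by \eqref{eq:lagrange}, and lies in every $K_{\sigma_j}$. Since
$\dim\calP_n=n$, Helly's theorem shows that every finite subfamily has a common
point. Any $n$ of the sets have a compact intersection, so all of them have a
common point. Continuity extends its error bound from $J^\circ$ to $J$.
\end{proof}

Now fix an estimator $\hat\bw$, a value $\nu\in(0,1)$ and nodes in $J^\circ$.
Call a vector $m=(m_0,\ldots,m_n)$ of nonnegative integers \emph{admissible} if
$n+1+2\sum_lm_l\le p$. For such $m$ define the $p\times p$ matrix
$$D_m=\diag\big(\sigma_0,\ldots,\sigma_n,\ \sigma_0I_{2m_0},\ldots,\sigma_nI_{2m_n},\ \sigma_0I\big),$$
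where the last block fills the remaining coordinates, if any. Let
$\be_0,\ldots,\be_n$ be the first $n+1$ coordinate vectors. For
$\bu=\sum_{j=0}^nu_j\be_j$ with $\|\bu\|<1$ put
$$F_j(m,\bu)=\int\big\langle O\be_j,\ \bE_{\theta_O}[\hat\bw]\big\rangle\,dO,
\qquad\theta_O=(OD_mO^\top,\,O\bu,\,\nu),$$
where $dO$ is the Haar probability measure on the orthogonal group. The numbers
$\delta_j(m,\bu)=\omega_j(F_j(m,\bu)-g_ju_j)$ are the first $n+1$ coordinates of
the average over $O$ of
$O^\top\omega(\Sigma)(\bE_{\theta_O}[\hat\bw]-g(\Sigma)\bw)$. Therefore
\begin{equation}\label{eq:bessel}
\sum_{j=0}^n\delta_j(m,\bu)^2\le\sup_O\,b(\hat\bw,\theta_O)^2 .
\end{equation}
Let $m^{(j)}$ denote $m$ with its $j$th entry lowered by one.

\begin{lemma}\label{lem:key}
If $m^{(0)},\ldots,m^{(n)}$ are admissible and all $u_j$ are nonzero, then
$$\sum_{j=0}^n\frac{c_j}{u_j}\,F_j\big(m^{(j)},\bu\big)=0 .$$
\end{lemma}

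\begin{proof}
We first reduce to a function of the Gram matrix. For $Z\in\RR^{p\times n}$ let
$$\tilde\bw(Z,Y)=\int O^\top\hat\bw(OZ,Y)\,dO$$
if the integral converges absolutely, and $\tilde\bw(Z,Y)=0$ otherwise. Then
$\tilde\bw(OZ,Y)=O\tilde\bw(Z,Y)$ for every orthogonal $O$. Taking for $O$ the map
that fixes the column space of $Z$ and negates its orthogonal complement, we see
that $\tilde\bw(Z,Y)$ lies in that column space. For $Z$ of rank $n$, the vector
$(Z^\top Z)^{-1}Z^\top\tilde\bw(Z,Y)$ is invariant under $Z\mapsto OZ$. It is
therefore a measurable function $h$ of $G=Z^\top Z$ and $Y$, and
$$\tilde\bw(Z,Y)=Z\,h(G,Y).$$

Let $\bE_j$ denote expectation when the columns of $Z$ are independent
$N(0,D_{m^{(j)}})$ vectors and $Y=Z^\top\bu+\epsilon$, with
$\epsilon\sim N(0,\nu I_n)$ independent of $Z$. Then $(OZ,Y)$ is a sample from the
corresponding $\theta_O$. The rows $\bz_0,\bz_1,\ldots$ of $Z$ are independent
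isotropic Gaussian vectors in $\RR^n$, and
$$G=\sum_l\bz_l\bz_l^\top,\qquad Y=\sum_{l=0}^nu_l\bz_l+\epsilon,\qquad
F_j\big(m^{(j)},\bu\big)=\bE_j\big[\langle\bz_j,h(G,Y)\rangle\big].$$

Let $A$ be a positive semidefinite $n\times n$ matrix, $\xi\in\RR^n$ and $u\in\RR$.
For $\bz\sim N(0,\sigma I_n)$, completing the square gives
$$\bE\Big[e^{-\frac12\bz^\top A\bz+iu\xi^\top\bz}\Big]
=\det(I+\sigma A)^{-1/2}\,e^{-\frac12u^2\sigma\xi^\top(I+\sigma A)^{-1}\xi}.$$
Inserting a factor $\bz$ on the left multiplies the right side by
$iu\sigma(I+\sigma A)^{-1}\xi$. We apply this to each row. Lowering $m_j$ by one
removes two rows of variance $\sigma_j$ that do not enter $Y$, and so multiplies
the product by $\det(I+\sigma_jA)$. The last block of $D_{m^{(j)}}$ has the same
size $p'$ for all $j$. Hence
\begin{equation}\label{eq:transform}
\frac1{u_j}\bE_j\Big[\bz_j\,e^{-\frac12\tr(AG)+i\xi^\top Y}\Big]
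=i\,\Psi(A,\xi)\;\sigma_j\adj(I+\sigma_jA)\,\xi,
\end{equation}
where $\adj(M)=\det(M)M^{-1}$, and
$$\Psi(A,\xi)=\frac{e^{-\frac\nu2\|\xi\|^2}}{\det(I+\sigma_0A)^{p'/2}}
\prod_{l=0}^n\frac{e^{-\frac12u_l^2\sigma_l\xi^\top(I+\sigma_lA)^{-1}\xi}}
{\det(I+\sigma_lA)^{m_l+1/2}}$$
does not depend on $j$.

Since $A$ is $n\times n$, each entry of $\sigma\adj(I+\sigma A)$ belongs to
$\calP_n$ as a function of $\sigma$. By \eqref{eq:lagrange}, the sum of
\eqref{eq:transform} over $j$ with weights $c_j$ vanishes for all $A$ and $\xi$.
Uniqueness of Laplace and Fourier transforms of finite signed measures gives
$$\sum_{j=0}^n\frac{c_j}{u_j}\bE_j\big[\langle\bz_j,f(G,Y)\rangle\big]=0$$
for every bounded measurable $f$. Take $f=h\,\mathbf 1\{\|h\|\le R\}$ and let
$R\to\infty$. Dominated convergence applies because
$|\langle\bz_j,h\rangle|\le\|\tilde\bw\|$, which is integrable by Lemma
\ref{lem:smooth}.
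\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:exact}]
The upper bound and its attainment follow from \eqref{eq:wq} and Lemma
\ref{lem:helly}. For the lower bound, let $\hat\bw$ have worst case relative bias
$\beta<\infty$. Fix nodes in $J^\circ$ and take $m=(1,\ldots,1)$. Each $m^{(j)}$ is
admissible because $p\ge3n+1$.

By Lemma \ref{lem:smooth}, $F_j(m^{(j)},\bu)$ is smooth in $\bu$. Let $d_j$ be its
partial derivative in $u_j$ at $\bu=0$. Applying \eqref{eq:bessel} with
$\bu=\tau\be_j$ and letting $\tau\to0$ gives $F_j(m^{(j)},0)=0$ and
$\omega_j|d_j-g_j|\le\beta$. For $l\ne j$, the function $F_j$ is even in $u_l$, as
one sees by changing the sign of the column $O\be_l$. So its other partial
derivatives vanish at $0$. Lemma \ref{lem:key} with $u_0=\cdots=u_n=\tau\to0$ now
gives $\sum_jc_jd_j=0$. Therefore
$$C\Lambda=\Big|\sum_jc_j(g_j-d_j)\Big|\le C\beta,$$
and Lemma \ref{lem:helly} yields $\calE_n\le\beta$.

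It remains to recall the two classical values. Let $T_k$ be the Chebyshev
polynomial of degree $k$, and define $P=1-Q$ in cases (i) and (ii) respectively by
\begin{equation}\label{eq:cheb}
P(\sigma)=\frac{T_n\big(\frac{1+a-2\sigma}{1-a}\big)}{T_n\big(\frac{1+a}{1-a}\big)},
\qquad
P(\sigma)=\frac{(-1)^nT_{2n+1}(\sqrt\sigma)}{(2n+1)\sqrt\sigma}.
\end{equation}
In both cases $Q\in\calP_n$ and $\sup_J\omega|P|$ is the stated value. It is
attained with alternating signs at $n+1$ points of $J$. With these points as nodes,
$\Lambda=|\sum_jc_jP(\sigma_j)|/C=\sup_J\omega|P|$. So this value is $\calE_n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:ball}]
Let $\hat\bw$ have worst case bias $b<\infty$, and fix nodes in $J^\circ$. If all
$u_j>0$, Lemma \ref{lem:key} and the definition of $\delta_j$ give
\begin{equation}\label{eq:basic}
\Lambda\le\sum_{j=0}^n\frac{\pi_j}{u_j}\big|\delta_j\big(m^{(j)},\bu\big)\big| .
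\end{equation}
By \eqref{eq:bessel}, $\sum_j\delta_j(m',\bu)^2\le b^2$ for every admissible $m'$.

The terms in \eqref{eq:basic} belong to different models. To prove (i) we choose
$m$ at random, so that they can be regrouped by model. Let
$$r=\big(1+2\sqrt{n+1}\big)^{1/N},\qquad
\mu(k)=\frac{(r-1)r^{k-1}}{r^N-1},\quad k=1,\ldots,N,$$
and let $m_0,\ldots,m_n$ be independent with law $\mu$. The choice of $N$ makes
every $m^{(j)}$ admissible. Take $u_j=s\sqrt{\pi_j}$ with $0<s<1$, so that
$\|\bu\|=s$. Averaging \eqref{eq:basic} gives
$$s\Lambda\le\sum_{j=0}^n\sqrt{\pi_j}\;\bE_m\Big[\big|\delta_j\big(m^{(j)},\bu\big)\big|\Big].$$
We split the $j$th expectation according to whether $m_j=1$. The parts with $m_j=1$
contribute at most
$$\mu(1)\,b\sum_j\sqrt{\pi_j}\le\mu(1)\,b\sqrt{n+1}=\frac{r-1}2\,b.$$
Since $\mu(k+1)=r\mu(k)$, the parts with $m_j\ge2$ add up to
$$r\,\bE_m\Big[\sum_{j:\,m_j<N}\sqrt{\pi_j}\,|\delta_j(m,\bu)|\Big]
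\le rb\,\bE_m\Big[\Big(\sum_{j:\,m_j<N}\pi_j\Big)^{1/2}\Big]
\le rb\sqrt{1-\mu(N)}\le\sqrt r\,b.$$
Here we used the Cauchy--Schwarz inequality, Jensen's inequality, and
$1-\mu(N)=(1-\mu(1))/r$. As $\sqrt r\le(r+1)/2$, we obtain $s\Lambda\le rb$.
Let $s\to1$ and apply Lemma \ref{lem:helly} to get (i).

For (ii), take $m=(1,\ldots,1)$ and $u_j$ proportional to $\pi_j^{1/3}$ in
\eqref{eq:basic}, and let $\|\bu\|\to1$. This gives
\begin{equation}\label{eq:twothirds}
\Lambda\le b\Big(\sum_j\pi_j^{2/3}\Big)^{3/2},
\end{equation}
which extends by continuity to nodes in $J$. Let $k=2n+1$ and take the extremal
points $\sigma_j=x_j^2$ of case (ii), where
$$x_j=\sin\frac{(2j+1)\pi}{2k}\ge\frac{2j+1}k .$$
For these nodes $\Lambda=1/k$ and $C=k$. They are the zeros of the polynomial $R$
defined by $R(x^2)=(1-x^2)T_k'(x)$, so $c_j=-R(0)/(\sigma_jR'(\sigma_j))$.
We have $|R(0)|=k$. Chebyshev's differential equation gives
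$2xR'(x^2)=-xT_k'(x)-k^2T_k(x)$, which has modulus $k^2$ at $x_j$ for $j<n$ and
$2k^2$ at $x_n=1$. Hence $|c_j|\le2/(kx_j)$ and $\pi_j\le2/(2j+1)^2$. Finally
$$\sum_{j\ge0}(2j+1)^{-4/3}\le1+3^{-4/3}+\int_1^\infty(2x+1)^{-4/3}dx<2.28,$$
so the right side of \eqref{eq:twothirds} is at most $2(2.28)^{3/2}b\le7b$.
\end{proof}

\section{Other dimensions and other targets}
\label{sec:more}

Theorem \ref{thm:exact} leaves the range $p\le3n$. The next theorem shows that the
exponential rate appears in full as soon as there is one more predictor than
observations. It also shows that the dimension needed for the exact value cannot be
lowered by more than a factor of about two.

\begin{theorem}\label{thm:all}
Let $J=[a,1]$ and $g=\omega=1$.
\begin{enumerate}
\item[{\rm(i)}] If $p\le n$, then $\Brel(n,p)=0$.
\item[{\rm(ii)}] If $p>n$, then
$$\frac{2\sqrt a\,\rho^{n+1}}{(n+1)(n+2)}\le B(n,p)\le\Brel(n,p)\le2\rho^n.$$
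\item[{\rm(iii)}] If $p<(3n-1)/2$, then $\Brel(n,p)<\calE_n$.
\end{enumerate}
\end{theorem}

The correction \eqref{eq:wu} uses $(\lambda I+\hat\Sigma)^{-1}$ in place of the
unknown matrix $(\lambda I+\Sigma)^{-1}$. Our method also gives the smallest bias
with which such a matrix can be estimated. Below, $\hat M(X)$ ranges over all
$p\times p$ matrix valued statistics that are integrable for every $\Sigma$ with
eigenvalues in $J$, the supremum is over these $\Sigma$, and the norm is the
operator norm.

\begin{theorem}\label{thm:matrix}
If $p\ge3n+4$, then
$$\inf_{\hat M}\sup_\Sigma\big\|\bE[\hat M]-g(\Sigma)\big\|
=\inf_{\deg Q\le n}\ \sup_{\sigma\in J}|g(\sigma)-Q(\sigma)|.$$
\end{theorem}

The right side is also the minimax bias for estimating $g(\sigma)$ from $n$ tosses
of a coin with success probability $\sigma\in J$. For $g(\sigma)=1/\sigma$ on
$[a,1]$, Chebyshev's formula for the best approximation of a simple fraction
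\cite{ach} shows that the minimax bias for $\Sigma^{-1}$ is exactly
$(1-a)\rho^n/(2a)$.

\section{Proofs of Theorem \ref{thm:all} and Theorem \ref{thm:matrix}}
\label{sec:pf2}

In dimension $d=n+1$ there is no room to vary multiplicities, and we use Dyson's
circular orthogonal ensemble instead. Let $V$ be a Haar distributed $d\times d$
unitary matrix and $U=VV^\top$. Then $U$ is symmetric and unitary, and
$\operatorname{Re}U=(U+U^{-1})/2$ is real symmetric with eigenvalues in $[-1,1]$.

\begin{lemma}\label{lem:blind}
For every real $d\times n$ matrix $T$ and bounded measurable $f$,
$$\bE\big[\,\overline{\det U}\;f(T^\top UT)\big]=0 .$$
\end{lemma}

\begin{proof}
Choose a real unit vector $\bv$ with $T^\top\bv=0$ and let
$D=I+(i-1)\bv\bv^\top$. This matrix is symmetric and unitary, with $DT=T$ and
$\det D=i$. Replacing $V$ by $DV$ preserves the law of $V$ and the value of
$T^\top UT$, and changes the sign of $\det U$.
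\end{proof}

For the next lemma we use the symmetric Cayley identity; see \cite{css}. On
symmetric $d\times d$ matrices $W$, let $\Omega$ be the determinant of the matrix
of operators $\frac{1+\delta_{jl}}2\frac{\partial}{\partial W_{jl}}$, where
$\delta_{jl}$ is the Kronecker symbol. The identity states that
\begin{equation}\label{eq:cayley}
\Omega(\det W)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{d-1}2\big)(\det W)^{s-1}.
\end{equation}

\begin{lemma}\label{lem:moment}
For an integer $k$, $\bE[\,\overline{\det U}\,\tr U^k]$ equals
$2(-1)^{d-1}/(d+1)$ if $k=d$, and is zero otherwise.
\end{lemma}

\begin{proof}
The case $k\ne d$ follows because $e^{i\phi}U$ has the same law as $U$. Let
$\kappa$ be the value for $k=d$. Put $f(W)=\tr W^d$ and
$$\tilde f(W)=\bE\big[\,\overline{\det V}^{\,2}f(VWV^\top)\big].$$
By Haar invariance, $\tilde f(V_0V_0^\top)=\kappa\det(V_0V_0^\top)$ for all unitary
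$V_0$. Both sides are polynomials in $V_0$, so they agree for all complex $V_0$.
Thus $\tilde f=\kappa\det$.

The chain rule gives $\Omega[f(VWV^\top)]=(\det V)^2\,\Omega f$, where $\Omega f$
is a constant because $f$ has degree $d$. So $\Omega f=\Omega\tilde f$, which equals
$\kappa\,(d+1)!/2^d$ by \eqref{eq:cayley} with $s=1$. On the other hand,
differentiating \eqref{eq:cayley} at $s=0$ shows that $\Omega\log\det(I+W)$ equals
$(d-1)!/2^{d-1}$ at $W=0$. The part of degree $d$ of $\log\det(I+W)$ is
$(-1)^{d-1}f(W)/d$. Hence $\Omega f=(-1)^{d-1}d!/2^{d-1}$, and the value of
$\kappa$ follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:all}]
For (i), let $\chi$ be the smallest eigenvalue of
$\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. It is almost surely positive and its law
does not depend on $\Sigma$. Ridge regression has bias
$-\bE[\lambda(\lambda I+\hat\Sigma)^{-1}]\bw$, so its relative bias is at most
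$\bE[\lambda/(\lambda+a\chi)]$. This tends to $0$ with $\lambda$.

In (ii) only the first inequality needs proof. Let $\hat\bw$ have worst case bias
$b$. For $0<s\le1$ put
$$\Sigma_s=\tfrac{1+a}2I_d-s\,\tfrac{1-a}2\operatorname{Re}U .$$
Fix $s<1$ and one of the first $d$ coordinate vectors $\be_l$. Consider the random
parameter $\theta$ given by
$$\Sigma=\diag\big(\Sigma_s,\tfrac{1+a}2I_{p-d}\big),\qquad
\bw=a\Sigma^{-1}\be_l,\qquad\nu=1-\bw^\top\Sigma\bw .$$
It ranges over a compact subset of $\Theta^\circ$. Under $\theta$ we have
$\bE_\theta[\bx_1y_1]=a\be_l$ and $\bE_\theta[y_1^2]=1$, whatever $U$ is. So the
characteristic function of $(X,Y)$ at $(T,\xi)\in\RR^{p\times n}\times\RR^n$ is
$$\exp\big(-\tfrac12\tr(T^\top\Sigma T)-a\be_l^\top T\xi-\tfrac12\|\xi\|^2\big).$$
It depends on $U$ only through $T_*^\top UT_*$, where $T_*$ consists of the first
$d$ rows of $T$. By Lemma \ref{lem:blind}, the mixture of the laws of $(X,Y)$ with
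the complex weight $\overline{\det U}$ is the zero measure. Hence
$\bE_U[\,\overline{\det U}\;\bE_\theta[\hat\bw]]=0$. As $|\det U|=1$,
$$b\ge\big\|\bE_U[\,\overline{\det U}\,\bw]\big\|
\ge a\,\big|\bE_U[\,\overline{\det U}\,(\Sigma_s^{-1})_{ll}]\big| .$$
Average over $l$ and let $s\to1$ to get
$b\ge\frac ad|\bE_U[\,\overline{\det U}\,\tr\Sigma_1^{-1}]|$. The Fourier series of
the Poisson kernel gives
$$\Sigma_1^{-1}=a^{-1/2}\sum_{k=-\infty}^\infty\rho^{|k|}U^k .$$
Now Lemma \ref{lem:moment} yields $b\ge2\sqrt a\,\rho^d/(d(d+1))$.

For (iii) we improve the Chebyshev estimator by using Gaussian fourth moments.
If $k\ge1$, $l\ge0$ and $k+l\le n$, the statistic
$$\big(\bx_{k+1}\bx_{k+1}^\top\cdots\bx_{k+l}\bx_{k+l}^\top\big)\,\bx_1\,
\big(\bx_1^\top\bx_2\bx_2^\top\cdots\bx_k\bx_k^\top\bx_1\big)\,y_1,$$
in which empty products are the identity, has mean
$\Sigma^{l+1}\big(2\Sigma^k+\tr(\Sigma^k)I\big)\bw$. For $k=0$ and $l\le n-1$, the
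same expression is the mean of $(p+2)\bS_{l+1}$.

For $\sigma\in J$ define $\alpha_\sigma\in[0,\pi]$ by
$\cos\alpha_\sigma=(1+a-2\sigma)/(1-a)$, and let
$$K(\sigma,\tau)=2\sum_{k=1}^n\Big(1-\frac k{n+1}\Big)
\cos\big((n-k)\alpha_\sigma\big)\cos(k\alpha_\tau).$$
This is a combination of monomials $\sigma^l\tau^k$ with $l+k\le n$ and
$l\le n-1$. So there is an estimator $\hat\bv$ with the following property. If
$\Sigma$ has eigenvalues $\tau_1,\ldots,\tau_p$, listed in any order, then the
component of $\bE[\hat\bv]$ along the eigenvector of $\tau_1$ is that of $\bw$
multiplied by $\tau_1H$, where
$$H=3K(\tau_1,\tau_1)+\sum_{i=2}^pK(\tau_1,\tau_i).$$

The first polynomial in \eqref{eq:cheb} is
$P(\sigma)=\calE_n\cos(n\alpha_\sigma)$. Its modulus is maximal exactly when
$\alpha_\sigma=j\pi/n$ for an integer $j$. At such a point $P$ has sign $(-1)^j$, and
$$(-1)^jK(\sigma,\tau)=\tfrac12\Phi(\alpha_\sigma-\alpha_\tau)
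+\tfrac12\Phi(\alpha_\sigma+\alpha_\tau)-1,$$
where $\Phi(x)=1+2\sum_{k=1}^n(1-\frac k{n+1})\cos kx$ is the Fej\'er kernel.
Since $\Phi\ge0$ and $\Phi(0)=n+1$, for $\tau_1=\sigma$ we get
$$(-1)^jH\ge\tfrac32(n+1)-(p+2)>0 .$$
So on the compact set $J^p$, the continuous function $\tau_1H$ has the sign of
$P(\tau_1)$ wherever $|P(\tau_1)|$ is maximal. For small $\eta>0$ it follows that
$\max_{J^p}|P(\tau_1)-\eta\tau_1H|<\calE_n$. This maximum bounds the relative bias
of $\hat\bw_{1-P}+\eta\hat\bv$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:matrix}]
The upper bound holds because $\bx_1\bx_1^\top\cdots\bx_k\bx_k^\top$ has mean
$\Sigma^k$ for $0\le k\le n$. Conversely, let $\hat M$ have worst case bias
$\beta<\infty$, and take distinct $\sigma_0,\ldots,\sigma_{n+1}\in J^\circ$. Let
$\bE_j$ refer to a matrix $Z$ with independent centered isotropic Gaussian rows:
one row $\bz_j$ of variance $\sigma_j$, three rows of variance $\sigma_l$ for each
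$l\ne j$, and $p-3n-4$ further rows of variance $\sigma_0$.

As in Lemma \ref{lem:key}, define $\tilde M(Z)=\int O^\top\hat M(OZ)O\,dO$, which is
integrable by the argument of Lemma \ref{lem:smooth}. It commutes with every
orthogonal map that fixes the columns of $Z$. So it preserves their span and is a
scalar on its orthogonal complement. By equivariance,
$$\tilde M(Z)=Z\,H(G)\,Z^\top+h(G)\,I,\qquad G=Z^\top Z,$$
for a measurable matrix function $H$ and scalar function $h$. The diagonal entry of
$\bE_j[\tilde M]$ that belongs to the row $\bz_j$ is
$d_j=\bE_j[\bz_j^\top H(G)\bz_j+h(G)]$, and it satisfies $|d_j-g(\sigma_j)|\le\beta$.

The calculation leading to \eqref{eq:transform} gives
$$\bE_j\big[e^{-\frac12\tr(AG)}\big]=\Psi(A)\det(I+\sigma_jA),\qquad
\bE_j\big[\bz_j\bz_j^\top e^{-\frac12\tr(AG)}\big]=\Psi(A)\,\sigma_j\adj(I+\sigma_jA),$$
with $\Psi(A)$ independent of $j$. Both right sides are polynomials of degree at
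most $n$ in $\sigma_j$, so their divided differences over the $n+2$ nodes vanish.
By uniqueness of Laplace transforms, and truncation to $\{\|H\|+|h|\le R\}$ as
before, the divided difference of $(d_j)$ vanishes too. Thus $d_j=Q(\sigma_j)$ for
a polynomial $Q$ of degree at most $n$.

We have shown that on any $n+2$ points of $J^\circ$ some such polynomial is within
$\beta$ of $g$. The argument of Lemma \ref{lem:helly}, now in dimension $n+1$,
gives one polynomial that is within $\beta$ of $g$ on all of $J$.
\end{proof}

\section{Consequences for block wise data}
\label{sec:block}

Let $g=1$. Suppose that $t$ independent blocks of size $n$ have arrived, and let
$\bar\bw_t=\frac1t\sum_{i=1}^t\hat\bw_i$, where $\hat\bw_i$ is computed from the
$i$th block. The base algorithm may depend on $i$ and $t$, and may be tuned on its
own block. Deterministic weights can be absorbed into it.

The mean of $\bar\bw_t$ is unchanged if all $t$ algorithms are applied to the first
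block. It is therefore the mean of an estimator based on $n$ observations, and
\begin{equation}\label{eq:floor}
\sup_{\theta\in\Theta}\bE\big[\|\omega(\Sigma)(\bar\bw_t-\bw)\|^2\big]\ge B(n,p)^2
\qquad\hbox{for every }t.
\end{equation}
Conversely, the optimal $\hat\bw_Q$ is a polynomial in the data, so its variance is
bounded on $\Theta$. With it as the base algorithm, the left side of
\eqref{eq:floor} is $\calE_n^2+O(1/t)$ for fixed $n$ and $p$.

For example, let $J=(0,1]$ and $p\ge3n+1$. By Theorem \ref{thm:ball}, the best
worst case excess prediction error of an infinitely long stream lies between
$\frac1{49}(2n+1)^{-2}$ and $(2n+1)^{-2}$, and tends to the upper value as
$p\to\infty$. By Theorem \ref{thm:all} (ii), no base algorithm makes averaging
uniformly consistent when $p>n$, even for well conditioned designs.

There is a large gap between this floor and the estimators \eqref{eq:wu}. Take
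$p>n$, $\Sigma=I$ and $\|\bw\|=1$, and let $\Pi$ be the projection onto the column
space of $X$. Then
$$\bw^\top\bE[\hat\bw^\sharp_k]
=\bE\big[\bw^\top\big(I-\lambda^{k+1}(\lambda I+\hat\Sigma)^{-k-1}\big)\bw\big]
\le\bE[\bw^\top\Pi\bw]=\frac np .$$
So their bias is at least $1-n/p$ for every order $k$ and every $\lambda$. With
$n=10$, $p=31$ and $a=1/4$, this exceeds $2/3$. The optimum in Theorem
\ref{thm:exact} (i) is about $3.4\times10^{-5}$.

\section{Conclusions and discussions}
\label{sec:conclusion}

In dimension $p\ge3n+1$, a block of $n$ Gaussian observations supports a polynomial
bias correction of degree $n$, and no estimator has a smaller worst case relative
bias. The exponential rate of this correction is optimal in every dimension $p>n$.
These results mark the limit of improving block wise learning by lowering the bias
of the base algorithm.

Three points are left open. First, for $n<p\le3n$ our Euclidean bounds differ by a
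factor of order $n^2$. We know only that the smallest dimension with
$\Brel(n,p)=\calE_n$ lies between $(3n-1)/2$ and $3n+1$. Second, we have determined
$B(n,p)$ exactly only in the limit described after Theorem \ref{thm:ball}. Third,
the variance of $\hat\bw_Q$ can be very large. This estimator shows that the floor
is sharp, but we do not claim that it is a good base algorithm for a moderate
number of blocks.

\begin{thebibliography}{99}

\bibitem{ach} N.~I. Achieser. \emph{Theory of Approximation}. Ungar, 1956.

\bibitem{buhl} P.~B\"uhlmann. Statistical significance in high-dimensional linear
models. \emph{Bernoulli}, 19, 2013.

\bibitem{css} S.~Caracciolo, A.~D. Sokal, and A.~Sportiello.
Algebraic/combinatorial proofs of Cayley-type identities for derivatives of
determinants and pfaffians. \emph{Advances in Applied Mathematics}, 50, 2013.

\bibitem{dwh} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu. Unbiased estimators for
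random design regression. arXiv:1907.03411.

\bibitem{dsh} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the
bias-variance trade-off. arXiv:2006.00278.

\bibitem{ds} E.~Dobriban and Y.~Sheng. WONDER: Weighted one-shot distributed ridge
regression in high dimensions. arXiv:1903.09321.

\bibitem{gt} Z.~Gao and R.~S. Tsay. Optimal bias-correction and valid inference in
high-dimensional ridge regression: A closed-form solution. arXiv:2405.00424.

\bibitem{gsw} Z.-C. Guo, L.~Shi, and Q.~Wu. Learning theory of distributed
regression with bias corrected regularization kernel network. arXiv:1708.01960.

\bibitem{halmos} P.~R. Halmos. The theory of unbiased estimation.
\emph{Annals of Mathematical Statistics}, 17, 1946.

\bibitem{jh} J.~Jiao and Y.~Han. Bias correction with jackknife, bootstrap, and
Taylor series. \emph{IEEE Transactions on Information Theory}, 66, 2020.

\bibitem{kol} V.~Koltchinskii. Asymptotically efficient estimation of smooth
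functionals of covariance operators.
\emph{Journal of the European Mathematical Society}, 23, 2021.

\bibitem{kv} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data
regime. arXiv:1805.01626.

\bibitem{lr} E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}.
Springer, third edition, 2005.

\bibitem{lc} J.~Lin and V.~Cevher. Optimal convergence for distributed learning
with stochastic gradient methods and spectral algorithms. arXiv:1801.07226.

\bibitem{nem} A.~S. Nemirovsky. Information-based complexity of linear operator
equations. \emph{Journal of Complexity}, 8, 1992.

\bibitem{ngdl} C.~Niu, S.~Garg, M.~Derezi\'nski, and Z.~Liao. Debiasing random
oblique projections for subsampled OLS and fast CUR in high dimensions.
arXiv:2605.24955.

\bibitem{ssz} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient
distributed optimization using an approximate Newton-type method. In
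\emph{International Conference on Machine Learning}, 2014.

\bibitem{sw} H.~Sun and Q.~Wu. Optimal rates of distributed regression with
imperfect kernels. arXiv:2006.16744.

\bibitem{wu} Q.~Wu. Bias correction for regularized regression and its application
in learning with streaming data. arXiv:1603.04882.

\bibitem{zdw} Y.~Zhang, J.~C. Duchi, and M.~J. Wainwright. Divide and conquer kernel
ridge regression: A distributed algorithm with minimax optimal rates.
arXiv:1305.5029.

\end{thebibliography}

\end{document}
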